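# A Short Proof of Support and Consistency for Rounded Kernel Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Priors for count distributions can be built by rounding a latent continuous variable. Canale and Dunson (2011) showed that if the true count distribution is the rounding of a density in the Kullback-Leibler support of the latent prior, then it lies in the Kullback-Leibler support of the induced prior, and the posterior under iid sampling is weakly and strongly consistent. We give a short, self-contained proof of this result under the same assumption. The support statement is the classical data processing inequality, proved by its usual elementary argument. The simplification is in the passage to consistency, where the identity $t=\max(t,1)\min(t,1)$, applied to the likelihood ratio, replaces tests, concentration inequalities, coverings and the weak topology. The proof also shows that, almost surely, the posterior mass at total variation distance at least $\epsilon$ from the truth is at most $\{1-\epsilon^2+o(1)\}^n$. It applies unchanged to multivariate counts.

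**Keywords:** Bayesian nonparametrics; Bretagnolle-Huber inequality; Count data; Kullback-Leibler condition; Posterior consistency; Rounding

## 1. INTRODUCTION

Consistency theory for Bayesian density estimation usually starts from the assumption that the prior charges every Kullback-Leibler (KL) neighborhood of the truth. This condition gives weak consistency (Schwartz 1965), and it has been verified for many kernel mixture priors (Wu and Ghosal 2008). For continuous data it does not give strong, that is $L_1$, consistency (Barron et al. 1999). For counts, positive prior mass on weak neighborhoods is not enough for consistency (Freedman 1963), but the KL condition suffices even in $L_1$.

This article concerns the main theoretical result of Canale and Dunson (2011): the KL condition passes from a latent density to its rounded version, and yields weak and strong consistency for the count distribution. In the preprint version, whose numbering is used here, this is Theorem 1 together with Corollary 1, Theorem 2 and Corollary 2. Their proof uses an inequality of Ghurye (1968) for the support, Schwartz's theorem for weak consistency, and the Schur property of $\ell_1$ to reach strong consistency.

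The first and last of these ingredients have well-known elementary substitutes, namely the data processing inequality (Kullback and Leibler 1951) and the lemma of Scheffé (1947). The remaining work is inside Schwartz's theorem, in the bound on the numerator of the posterior. The textbook proof writes the complement of a weak neighborhood as a finite union of half-spaces, builds a test for each, and bounds the errors by Hoeffding's inequality (Ghosh and Ramamoorthi 2003, Chapter 4; Ghosal and van der Vaart 2017, Chapter 6). An alternative due to Walker (2004), streamlined by Choi and Ramamoorthi (2008), avoids tests. It keeps the finite union, and bounds the Hellinger affinity between the truth and mixtures over each piece by induction on the sample size.

We replace this part of the argument by one deterministic inequality. The likelihood ratio at each observation is split into its part below one and its part above one. The first part is bounded, so the empirical distribution controls it for all count distributions at once. The second is itself a likelihood ratio after normalization, so its prior average has expectation at most one.

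The idea has several precedents. Pairing the minimum and maximum of two densities is familiar from Le Cam's inequality and the inequality of Bretagnolle and Huber (1979); see Tsybakov (2009, Section 2.4). Walker and Hjort (2001) split the likelihood ratio into two square roots, bounding one along the sample path and the other in expectation, under a condition on the maximum likelihood estimator. Bariletto and Walker (2026) control the largest likelihood ratio on sets where the posterior concentrates. Uniform laws of large numbers for functions of the likelihood ratio were used by van de Geer (1993) for maximum likelihood, and by Choi and Ramamoorthi (2008, Theorem 3.9) for posteriors. To our knowledge, the split into minimum and maximum has not been used to prove posterior consistency.

Section 2 states the results, Section 3 covers multivariate counts, and Section 4 compares the argument with earlier ones. The Appendix contains the complete proofs. They use only $\log t\le t-1$, the arithmetic-geometric mean inequality, the strong law of large numbers and the basic theorems of integration.

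## 2. UNIVARIATE ROUNDED PRIORS

### 2.1 Rounding and notation

Let $\mathcal L$ be the set of Lebesgue densities on a measurable set $\mathcal Y\subseteq\mathbb R$, and let $\mathcal C$ be the set of probability mass functions on $\mathcal N=\{0,1,\dots\}$. Fix a measurable partition $\{A_j:j\in\mathcal N\}$ of $\mathcal Y$, for example the intervals between consecutive thresholds, and put $h(y^*)=j$ for $y^*\in A_j$. If $y^*\sim f$, then $h(y^*)$ has mass function $g(f)$, where

$$g(f)[j]=\int_{A_j}f(y^*)\,dy^*,\qquad j\in\mathcal N .$$

A prior $\Pi^*$ on $\mathcal L$ induces the prior $\Pi=\Pi^*\circ g^{-1}$ on $\mathcal C$. As usual, $(f,y^*)\mapsto f(y^*)$ is taken to be jointly measurable, and $\mathcal C$ carries the $\sigma$-field generated by the coordinates.

Write $KL(f_0,f)=E\log\{f_0(y^*)/f(y^*)\}$ with $y^*\sim f_0$. The negative part of the logarithm is integrable, being at most $f/f_0$, so the expectation is always defined. The density $f_0$ is in the *KL support* of $\Pi^*$ if $\Pi^*\{f:KL(f_0,f)<\delta\}>0$ for all $\delta>0$. The same definitions apply on $\mathcal C$.

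The total variation distance is $d(p,p_0)=\frac12\sum_j|p(j)-p_0(j)|$. Since both mass functions sum to one, $d=d(p,p_0)$ satisfies

$$d=\sum_j\{p(j)-p_0(j)\}_+=\sum_j\{p_0(j)-p(j)\}_+ , \tag{1}$$

and hence

$$\sum_j\min\{p(j),p_0(j)\}=1-d,\qquad \sum_j\max\{p(j),p_0(j)\}=1+d. \tag{2}$$

Given counts $y^n=(y_1,\dots,y_n)$ with all $p_0(y_i)>0$, let $\hat p_n$ be their empirical mass function and put $e_n=d(\hat p_n,p_0)$. The likelihood ratio and the posterior are

$$R_n(p)=\prod_{i=1}^n\frac{p(y_i)}{p_0(y_i)},\qquad \Pi(B\mid y^n)=\frac{\int_BR_n(p)\,d\Pi(p)}{\int_{\mathcal C}R_n(p)\,d\Pi(p)} . \tag{3}$$

### 2.2 Support and consistency

The first lemma is the data processing inequality for the map $h$.

**Lemma 1.** *For all $f_0,f\in\mathcal L$, $KL\{g(f_0),g(f)\}\le KL(f_0,f)$.*

The second lemma is the key step. For $p\in\mathcal C$ define

$$\bar p=\frac{\max(p,p_0)}{1+d(p,p_0)},$$

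which is a mass function by (2). The lemma says that if the empirical distribution is close to $p_0$ and $p$ is not, then $\bar p$ fits the data exponentially better than $p$.

**Lemma 2.** *For all $p,p_0\in\mathcal C$ and all counts $y_1,\dots,y_n$ with $p_0(y_i)>0$,*

$$R_n(p)\le\{1-d(p,p_0)^2+2e_n\}^n\,R_n(\bar p).$$

Theorem 1 is the result of Canale and Dunson, with an explicit exponent added.

**Theorem 1.** *Let $f_0$ be in the KL support of $\Pi^*$, and let $p_0=g(f_0)$.*

*(i) The mass function $p_0$ is in the KL support of $\Pi$.*

*(ii) If $y_1,y_2,\dots$ are iid from $p_0$, then almost surely the posterior (3) is defined for all $n$ and, for every $\epsilon\in(0,1)$,*

$$\limsup_{n\to\infty}\ \Pi\{p:d(p,p_0)\ge\epsilon\mid y^n\}^{1/n}\le1-\epsilon^2 .$$

The proof of (ii) uses only the conclusion of (i), so it holds for every prior on $\mathcal C$ with $p_0$ in its KL support. No tail, moment or entropy condition is imposed. Weak consistency now follows from strong consistency.

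**Corollary 1.** *Under the assumptions of Theorem 1(ii), almost surely the posterior probability of every measurable $L_1$ or weak neighborhood of $p_0$ tends to one exponentially fast.*

**Remark 1.** Theorem 2 and Corollary 2 of Canale and Dunson state that weak convergence $p_n\to p_0$ in $\mathcal C$ implies pointwise and $L_1$ convergence. They are not needed to upgrade consistency here, but they are immediate. Integrating the bounded continuous function $x\mapsto(1-|x-j|)_+$ gives $p_n(j)\to p_0(j)$. Dominated convergence in the last sum of (1) then gives $d(p_n,p_0)\to0$.

## 3. MULTIVARIATE ROUNDED PRIORS

For a vector of $m$ counts, take $\mathcal Y\subseteq\mathbb R^m$ and a measurable partition $\{A_J:J\in\mathcal N^m\}$, such as the rectangles formed by thresholding each coordinate.

**Remark 2.** The proofs use neither the order of the counts nor the shape of the cells, but only that the partition is countable. Lemmas 1 and 2, Theorem 1 and Corollary 1 therefore hold as stated with $\mathcal N^m$ in place of $\mathcal N$.

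## 4. DISCUSSION

Three ingredients of the proof are classical: Lemma 1, the lower bound on the denominator of (3), and the convergence $e_n\to0$. In particular, the proof of part (i) is self-contained, but we do not claim that it improves on the textbook proof of the data processing inequality. The gain is in the theorem as a whole. Earlier proofs need, besides ingredients of this kind, either tests with exponential error bounds or a finite covering with an affinity bound for mixtures. Lemma 2 does that work with one application of the arithmetic-geometric mean inequality, and reaches total variation directly.

The split at one is what removes the need for further assumptions. The closest earlier criterion, Theorem 3.9 of Choi and Ramamoorthi (2008), assumes a uniform law of large numbers for $\sqrt{p/p_0}$, and this can fail on $\{p:d(p,p_0)\ge\epsilon\}$. For example, if $p_0(j)\propto(j+1)^{-3/2}$, then by the Borel-Cantelli lemma the largest observation eventually exceeds $n^{5/3}$. With $p$ the point mass at that observation, the sample mean of $\sqrt{p/p_0}$ is at least a constant times $n^{1/4}$, while its mean under $p_0$ is at most one. The functions $\min(p/p_0,1)$ take values in $[0,1]$, so their sample means are always within $e_n$ of their means under $p_0$.

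The constant $1-\epsilon^2$ is the one in the Bretagnolle-Huber inequality $e^{-KL}\le1-d^2$, of which Lemma 2 can be viewed as a sample version. We do not claim that it is optimal. As in the original theorem, the KL condition on $f_0$ is a hypothesis, to be checked for each kernel, for instance by the criteria of Wu and Ghosal (2008).

## APPENDIX

*Proof of Lemma 1.* Put $p_0=g(f_0)$ and $p=g(f)$, and assume $KL(f_0,f)<\infty$. Let $y^*\sim f_0$ and $y=h(y^*)$. Almost surely $f_0(y^*)$, $f(y^*)$ and $p_0(y)$ are positive. So is $p(y)$, because $f$ vanishes almost everywhere on each cell with $p(j)=0$. Then

$$Z=\frac{f(y^*)\,p_0(y)}{f_0(y^*)\,p(y)}\qquad\text{satisfies}\qquad EZ\le\sum_{j:\,p(j)>0}\frac{p_0(j)}{p(j)}\int_{A_j}f\le1 .$$

The inequality $\log Z\le Z-1$ reads

$$\log\frac{p_0(y)}{p(y)}\le\log\frac{f_0(y^*)}{f(y^*)}+Z-1 .$$

The right side is integrable, and taking expectations gives the result. $\square$

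*Proof of Lemma 2.* Write $d=d(p,p_0)$. On the support of $p_0$, which contains every $y_i$, let $u=\min(p/p_0,1)$, so that

$$p=\max(p,p_0)\,u=(1+d)\,\bar p\,u .$$

Since $0\le u\le1$, equations (1) and (2) give, with sums over that support,

$$\frac1n\sum_{i=1}^nu(y_i)=\sum_jp_0(j)u(j)+\sum_j\{\hat p_n(j)-p_0(j)\}u(j)\le1-d+e_n .$$

By the arithmetic-geometric mean inequality,

$$R_n(p)=R_n(\bar p)\,(1+d)^n\prod_{i=1}^nu(y_i)\le R_n(\bar p)\,\{(1+d)(1-d+e_n)\}^n .$$

Finally, $(1+d)(1-d+e_n)\le1-d^2+2e_n$ because $d\le1$. $\square$

*Proof of Theorem 1.* (i) By Lemma 1, for every $\delta>0$ the set $K_\delta=\{p:KL(p_0,p)<\delta\}$ satisfies

$$\Pi(K_\delta)=\Pi^*\{f:g(f)\in K_\delta\}\ge\Pi^*\{f:KL(f_0,f)<\delta\}>0 .$$

(ii) Let $M_n=\int R_n(\bar p)\,d\Pi(p)$ and $D_n=\int R_n(p)\,d\Pi(p)$. Integrating Lemma 2 shows that, whenever $D_n>0$,

$$\Pi\{p:d(p,p_0)\ge\epsilon\mid y^n\}\le(1-\epsilon^2+2e_n)^n\,\frac{M_n}{D_n}\qquad\text{for all }\epsilon\in(0,1). \tag{4}$$

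We bound $e_n$, $M_n$ and $D_n$ in turn.

First, by the strong law, almost surely $\hat p_n(j)\to p_0(j)$ for all $j$. Hence $e_n=\sum_j\{p_0(j)-\hat p_n(j)\}_+\to0$ by dominated convergence.

Second, $ER_n(q)\le1$ for every mass function $q$, so $EM_n\le1$ by Tonelli's theorem. Thus $\sum_nM_n/n^2$ has finite expectation, and almost surely $M_n\le n^2$ for all large $n$.

Third, we use the argument of Schwartz (1965). Fix $\delta>0$. For each $p\in K_\delta$, the strong law gives $n^{-1}\log R_n(p)\to-KL(p_0,p)>-\delta$, so $e^{n\delta}R_n(p)\to\infty$ almost surely. By Fubini's theorem, almost surely this holds for $\Pi$-almost every $p\in K_\delta$. Since $\Pi(K_\delta)>0$, Fatou's lemma gives $e^{n\delta}D_n\to\infty$ almost surely. In particular no $D_n$ is zero, because all later ones would then be zero too. Every $D_n$ is finite since $p\le1$, so the posterior is defined.

Almost surely, then, the right side of (4) is at most $n^2e^{n\delta}(1-\epsilon^2+2e_n)^n$ for all large $n$, with $e_n\to0$. Take $n$th roots, let $n\to\infty$, and let $\delta\to0$ along a sequence. $\square$

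*Proof of Corollary 1.* For bounded $\phi$ we have $|\sum_j\phi(j)\{p(j)-p_0(j)\}|\le2\,d(p,p_0)\sup|\phi|$. Hence every weak neighborhood of $p_0$, like every $L_1$ neighborhood, contains $\{p:d(p,p_0)<\epsilon\}$ for some $\epsilon\in(0,1)$. Theorem 1(ii) now applies. $\square$
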